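# A Sharp Regret Comparison of Difference-in-Differences and Synthetic Control, With and Without Identified Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rincón and Song (2025) show that the regret ranking of difference-in-differences (DID) and synthetic control with differencing (SCD) is decided, up to a vanishing margin, by comparing SCD's extrapolation error with DID's matching error. Their theorem requires linearly independent donor paths. We improve it in two ways. First, under weaker assumptions we reduce the margin by a factor of order at least $\sqrt K$, where $K$ is the number of donors, and we prove a matching lower bound. Second, for i.i.d. samples with nondegenerate noise, we remove the rank condition and keep the parametric rate. Sampling noise then selects a random point of the identified set. We characterize its distribution and show that the ranking is decided by the expected extrapolation error at that point. As consequences, we determine exactly when parallel trends in all periods make the two designs equivalent, and we show that averaging weights over two half-samples can reduce SCD's limiting regret.

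**Key words.** Difference-in-Differences; Synthetic Control; Groupwise Matching; Regret; Partial Identification

**JEL Classification:** C13, C21, C44

## 1. Introduction

A researcher who observes one treated group and $K$ untreated donor groups must decide how to weight the donors. Difference-in-differences (DID) weights them by size. Synthetic control with differencing (SCD) weights them by pre-treatment fit. Rincón and Song (2025), hereafter RS, compare the two designs by maximal regret. In the notation of Section 2, their Theorem 4.1 says that the sign of
$$\mathsf{\Delta MER}(\mathbf w^{\mathsf{SCD}})-\mathsf{MER}_1(\mathbf w^{\mathsf{DID}}),\tag{1.1}$$
which is SCD's extrapolation error less DID's matching error, determines the better design once its magnitude exceeds a universal multiple of
$$\epsilon_n=\frac{(K+1)\overline m^4}{c}\left\{\frac1{\pi_0\sqrt n}+\frac1{\pi_0^2n}+e^{-\pi_0n/8}\right\}.$$
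Here $n$ is the sample size, $\pi_0$ is a lower bound on the group shares, $\overline m$ bounds the moments of the outcomes, and $c>0$ measures the linear independence of the donors' pre-treatment paths.

Two questions remain. One is whether the margin has the right size. With groups of equal size it vanishes only if $n\gg K^4$. The other is what happens when the donor paths are linearly dependent. They are always dependent when the number of pre-treatment periods is at most $K$. They are also dependent in the simulations of RS, which have three factors and 10 or 30 donors.

We answer the first question by showing that the sharp margin is
$$\delta_n=\overline m^2\left(\min\{1,\eta_n\}+\frac K{n\pi_0}\right),\qquad \eta_n=\frac{\overline m}{\sqrt{n\pi_0}}\left(\sqrt{\frac Kc}+\frac{\rho K}c\right),\tag{1.2}$$
where $\rho\le4\overline m$ bounds the pre-treatment misfit. Theorem 3.1 proves the comparison with this margin using only second moments. Theorem 3.2 shows that both directions of the comparison fail if the margin is reduced by more than a constant factor. With equal groups, the requirement becomes $n\gg K^3$ in general and $n\gg K^2$ under perfect fit.

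The second question calls for a different threshold. When many weights fit equally well in the population, sampling noise chooses among them, and its influence on the choice does not fade. We show that the SCD weight converges in distribution to a random point $w_P^\infty$ of the identified set, which solves an explicit zero-sum game with Gaussian payoffs. Theorem 4.1 proves the comparison at the rate $n^{-1/2}$ when the extrapolation error in (1.1) is averaged over $w_P^\infty$. It also gives a finite-sample version of this threshold, for which the margin is uniform over all configurations of the group means.

The new threshold changes one substantive conclusion. Under their rank condition, RS show that DID and SCD coincide if parallel trends hold in all periods. Without that condition, DID can be consistent while the regret of SCD stays bounded away from zero. Proposition 4.1 says exactly when this happens.

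**Related Literature.** Ferman and Pinto (2021) and Chen (2023) compare SCD with DID over long time spans. Sun, Xie and Zhang (2025) combine the two designs in a doubly robust estimand. Park and Sasaki (2026) use minimax regret to choose among DID, matching on lagged outcomes and a hybrid of the two, a problem with no estimated donor weights. To our knowledge, the theorem of RS is the best existing regret comparison of DID and SCD with many individuals per group.

Non-unique weights are usually handled by changing the estimator or the target. Abadie and L'Hour (2021) add a penalty, Liu (2025) conducts inference on the identified set of effects, and Koo and Guo (2026) define a weight-robust estimand. We study the regret of the unpenalized estimator. The closest work in spirit is Hoshino and Nakano (2026). They point out that noise decides the winner when several candidate control groups fit equally well, and they develop selective inference for a finite menu of candidates.

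Several of our ideas have precedents. Phillips (1989) showed that estimators of unidentified parameters can have random limits. The game in Section 4 is the one that gives the derivative of an optimal value in Mills (1956) and Bonnans and Shapiro (2000). Klatt, Munk and Zemel (2020) and Liu, Bunea and Niles-Weed (2023) obtain limit laws for solutions of random linear programs. The two terms of $\eta_n$ parallel the two terms in least squares perturbation theory (Wedin, 1973). Our proof of the rate in Section 4 uses a backward error argument in the manner of numerical analysis, together with results of Hoffman (1952), Wongkew (1993), and Bhattacharya and Rao (1976).

Section 2 gives the set-up. Section 3 finds the sharp margin, Section 4 removes the rank condition, and Section 5 concludes. All proofs are in the Supplemental Note that follows the references.

## 2. Groupwise Matching and Regret

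### 2.1. The Set-Up

We use the framework of RS. Individual $i=1,\dots,n$ belongs to group $G_i\in\{0,1,\dots,K\}$, where $K\ge2$. The sets $\mathcal T_0$ and $\mathcal T_1$ contain the $T_0\ge2$ pre-treatment periods and the $T_1\ge1$ post-treatment periods. The observed outcome $Y_{i,t}$ equals $Y_{i,t}(1)$ if $G_i=0$ and $t\in\mathcal T_1$, and equals $Y_{i,t}(0)$ otherwise. Conditional means given the group do not depend on $i$. The target is $\theta_t^*=\mathbf E[Y_{i,t}(1)-Y_{i,t}(0)\mid G_i=0]$ for $t\in\mathcal T_1$.

For vectors indexed by periods, $\langle x,y\rangle$ is the average of $x_ty_t$ over those periods, and $\|x\|$ is the associated norm. For a matrix with such columns, $\|X\|^2$ is the sum of the squared column norms. For other vectors, $|v|$ and $|v|_1$ are the Euclidean and $\ell_1$ norms. The simplex in $\mathbf R^K$ is $\Delta$.

Fix a probability vector $\lambda$ on $\mathcal T_0$. The leading choices are $\lambda^{\mathsf{DID}}$, the point mass on the last pre-treatment period, and the uniform vector $\lambda^{\mathsf{unif}}$. Let
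$$\mu_{j,t}(0)=\mathbf E\Big[Y_{i,t}(0)-\sum_{s\in\mathcal T_0}\lambda_sY_{i,s}(0)\,\Big|\,G_i=j\Big],\qquad a_j=(\mu_{j,t}(0))_{t\in\mathcal T_0},\qquad b_j=(\mu_{j,t}(0))_{t\in\mathcal T_1}.$$
Put $x_j=a_j-a_0$, $X=[x_1,\dots,x_K]$ and $B=[b_1-b_0,\dots,b_K-b_0]$. A weight $w\in\Delta$ has mean squared matching error $\|Xw\|^2$ before treatment and $\|Bw\|^2$ after it. The identified set of SCD weights is
$$W(X)=\operatorname*{argmin}_{w\in\Delta}\|Xw\|.$$

Let $n_j$ be the size of group $j$ in the sample. Let $\hat\mu_{j,t}$ be its sample mean of $Y_{i,t}-\sum_s\lambda_sY_{i,s}$, taken to be zero if $n_j=0$, and define $\hat a_j$ and $\hat X$ accordingly. SCD uses a measurable choice $\hat w^{\mathsf{SCD}}\in W(\hat X)$. DID uses $\hat w^{\mathsf{DID}}\propto(n_1,\dots,n_K)'$, taken to be uniform if no donor is sampled. Its population version is $w_P^{\mathsf{DID}}\propto(\mathbf E_Pn_1,\dots,\mathbf E_Pn_K)'$.

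### 2.2. Regret

The loss from a weight $w$ is
$$\ell_1(w)=\frac1{T_1}\sum_{t\in\mathcal T_1}\Big(\theta_t^*-\hat\mu_{0,t}+\sum_{j=1}^K\hat\mu_{j,t}w_j\Big)^2.$$
Let $\mathsf{Regret}_P(\hat w)=\mathbf E_P\ell_1(\hat w)-\inf_{\tilde w}\mathbf E_P\ell_1(\tilde w)$, where $\tilde w$ ranges over all measurable $\Delta$-valued functions of the data. For a class $\mathcal P$ of distributions, define
$$\mathsf{Gap}_n=\sup_{P\in\mathcal P}\mathsf{Regret}_P(\hat w^{\mathsf{SCD}})-\sup_{P\in\mathcal P}\mathsf{Regret}_P(\hat w^{\mathsf{DID}}).$$
DID *regret-dominates* SCD if $\mathsf{Gap}_n>0$, and SCD regret-dominates DID if $\mathsf{Gap}_n<0$.

The post-treatment matching error in regret form is $\mathsf{MER}_{1,P}(w)=\|Bw\|^2-\min_{\tilde w\in\Delta}\|B\tilde w\|^2$. When $W(X)$ is a single point $w_P^{\mathsf{SCD}}$, the two terms in (1.1) are
$$\mathsf{\Delta MER}(\mathbf w^{\mathsf{SCD}})=\sup_{P\in\mathcal P}\mathsf{MER}_{1,P}(w_P^{\mathsf{SCD}}),\qquad \mathsf{MER}_1(\mathbf w^{\mathsf{DID}})=\sup_{P\in\mathcal P}\mathsf{MER}_{1,P}(w_P^{\mathsf{DID}}).$$
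In defining the first, RS subtract the pre-treatment analogue, which is zero at $w_P^{\mathsf{SCD}}$.

We maintain the following assumption.

**Assumption 2.1.** There are $\overline m,\pi_0>0$ such that, under each $P\in\mathcal P$:

(i) the potential outcomes and group labels are independent across individuals;

(ii) $\mathbf E_P[Y_{i,t}^2(k)\mid G_i=j]\le\overline m^2$ for all $i,j,t$ and $k=0,1$;

(iii) $\mathbf E_Pn_j\ge n\pi_0$ for all $j$.

## 3. The Sharp Margin under Point Identification

### 3.1. An Upper Bound

**Assumption 3.1.** There are $c>0$ and $\rho\in[0,4\overline m]$ such that, under each $P\in\mathcal P$:

(i) $\|Xv\|^2\ge c|v|^2$ whenever $\mathbf 1'v=0$;

(ii) $\min_{w\in\Delta}\|Xw\|\le\rho$.

RS require the inequality in (i) for the matrix $[a_1,\dots,a_K]$ and all $v$, which implies (i). Part (ii) is no restriction when $\rho=4\overline m$. Since RS also bound fourth moments, their assumptions imply Assumptions 2.1 and 3.1.

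**Theorem 3.1.** *Suppose that Assumptions 2.1 and 3.1 hold, and let $\delta_n$ be as in (1.2). There is a universal constant $C$ such that, for all $n\ge1$,*
$$\big|\mathsf{Gap}_n-\{\mathsf{\Delta MER}(\mathbf w^{\mathsf{SCD}})-\mathsf{MER}_1(\mathbf w^{\mathsf{DID}})\}\big|\le C\delta_n.$$
*In particular, DID regret-dominates SCD if (1.1) exceeds $C\delta_n$, and SCD regret-dominates DID if (1.1) is below $-C\delta_n$.*

RS normalize $c\le1\le\overline m$. Under that normalization, a term-by-term comparison gives
$$\delta_n\le5\sqrt{\pi_0}\,\epsilon_n\le\frac{5\epsilon_n}{\sqrt{K+1}}.$$
Hence Theorem 3.1 implies their theorem. Under perfect pre-treatment fit, the factor $K/c$ improves further to its square root.

### 3.2. A Matching Lower Bound

The next result shows that the dependence of $\delta_n$ on $n$, $K$, $\pi_0$, $c$, $\rho$ and $\overline m$ cannot be improved.

**Theorem 3.2.** *There are universal constants $c_0,C_0>0$ with the following property. Let $K\ge3$, $T_0>8K$, $T_1\ge1$ and $\lambda\in\{\lambda^{\mathsf{DID}},\lambda^{\mathsf{unif}}\}$. Let $0<\pi_0\le1/(K+1)$, $0<c\le\overline m^2/64$, $0\le\rho\le4\overline m$ and $n\pi_0\ge C_0K$. Then there are two i.i.d. designs $P_+$ and $P_-$, with outcomes bounded by $\overline m$, that satisfy Assumptions 2.1 and 3.1 and the rank condition of RS, and for which the following statements hold.*

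*(i) For $\mathcal P=\{P_+\}$, (1.1) is below $-c_0\delta_n$, yet DID regret-dominates SCD.*

*(ii) For $\mathcal P=\{P_-\}$, (1.1) exceeds $c_0\delta_n$, yet SCD regret-dominates DID.*

In both designs, a fixed fraction of the donors have population weight zero. Noise can raise these weights but cannot lower them. The errors therefore add up across donors and move the regret at first order.

## 4. The Comparison without Point Identification

### 4.1. The Weight Selected by Sampling Noise

We now drop Assumption 3.1 and allow any $K$ and $T_0$. The differenced pre-treatment path $y_i=(Y_{i,t}-\sum_s\lambda_sY_{i,s})_{t\in\mathcal T_0}$ lies in $\mathbb H=\{x:\sum_t\lambda_tx_t=0\}$, a space of dimension $T_0-1$.

**Assumption 4.1.** There is $\underline\sigma>0$ such that, under each $P\in\mathcal P$:

(i) the individuals are i.i.d., and $\mathbf E_P[Y_{i,t}^4\mid G_i=j]\le\overline m^4$ for all $j$ and $t\in\mathcal T_0$;

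(ii) $\operatorname{Var}_P(\langle u,y_i\rangle\mid G_i=j)\ge\underline\sigma^2$ for all $j$ and all $u\in\mathbb H$ with $\|u\|=1$.

This assumption places no rank restriction on the group means. Part (ii) holds, for example, when outcomes contain idiosyncratic shocks that are independent over time and have variances bounded away from zero.

The sample minimizer may not be unique either. In this section $\hat w^{\mathsf{SCD}}$ is the point of $W(\hat X)$ nearest to $\hat w^{\mathsf{DID}}$. If $T_0\ge K$, ties have probability $O(n^{-1/2})$ and the results hold for every measurable tie-breaking rule (Proposition B.1).

Let $g_0,\dots,g_K$ be independent centered Gaussian vectors, where $g_j$ has covariance $\operatorname{Var}_P(y_i\mid G_i=j)/P\{G_i=j\}$. Put $Z=[g_1-g_0,\dots,g_K-g_0]$. The residual $r=Xw$ is the same for all $w\in W(X)$. Define
$$U=\begin{cases}\{r/\|r\|\},&r\ne0,\\ \{u\in\mathbb H:\|u\|\le1,\ \langle u,x_j\rangle\ge0\text{ for all }j\},&r=0,\end{cases}$$
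and
$$W_\infty(Z)=\operatorname*{argmin}_{w\in W(X)}\ \max_{u\in U}\ \langle u,Zw\rangle.\tag{4.1}$$

**Definition 4.1.** Let $w_P^\infty$ be the point of $W_\infty(Z)$ nearest to $w_P^{\mathsf{DID}}$. For finite $n$, let $w_P^n$ be the point of $W(X+Z/\sqrt n)$ nearest to $w_P^{\mathsf{DID}}$. For $n\le\infty$, the ***expected extrapolation error*** is
$$\mathsf{EE}_n=\sup_{P\in\mathcal P}\mathbf E\big[\mathsf{MER}_{1,P}(w_P^n)\big].$$

Under imperfect fit, (4.1) minimizes a nondegenerate Gaussian linear function over the polytope $W(X)$. Then $w_P^\infty$ is almost surely a vertex, and every vertex has positive probability. Under perfect fit, the criterion is the distance from $-Zw$ to the cone generated by $x_1,\dots,x_K$. This is the part of the noise that a small change of weights cannot offset. If $W(X)$ is a single point for every $P$, then $\mathsf{EE}_\infty=\mathsf{\Delta MER}(\mathbf w^{\mathsf{SCD}})$, and we recover the threshold of RS.

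### 4.2. Regret Analysis

Let $\kappa_P$ be the minimum of the following numbers: $1$; $\|r\|$, if $r\ne0$; and the least singular value, with respect to the norms above, of each linearly independent subfamily of $x_1-r,\dots,x_K-r$. There are finitely many subfamilies, so $\kappa_P>0$ for every $P$.

**Theorem 4.1.** *Suppose that Assumptions 2.1 and 4.1 hold. There is a constant $C$, depending only on $K$, $T_0$, $\pi_0$, $\overline m$ and $\underline\sigma$, such that the following statements hold for all $n\ge1$.*

*(i) With no further condition on the group means,*
$$\big|\mathsf{Gap}_n-\{\mathsf{EE}_n-\mathsf{MER}_1(\mathbf w^{\mathsf{DID}})\}\big|\le\frac C{\sqrt n}.$$

*(ii) If $\kappa=\inf_{P\in\mathcal P}\kappa_P>0$, as is the case for every finite $\mathcal P$, then*
$$\big|\mathsf{Gap}_n-\{\mathsf{EE}_\infty-\mathsf{MER}_1(\mathbf w^{\mathsf{DID}})\}\big|\le\frac C{\kappa^2\sqrt n}.$$

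Thus, outside a margin of parametric order, DID regret-dominates SCD exactly when the expected extrapolation error exceeds DID's matching error. Part (i) covers strong, weak and partial identification with one constant. Part (ii) gives a threshold that does not depend on $n$.

**Example 4.1.** Let $\mathcal P=\{P\}$. Suppose that the donors have equal shares, equal covariances and a common pre-trend that differs from the treated group's, so that $a_1=\dots=a_K\ne a_0$. Then $W(X)=\Delta$, and by symmetry $w_P^\infty$ puts all its mass on one uniformly chosen donor. With $\bar b=K^{-1}\sum_{j=1}^Kb_j$, Theorem 4.1 gives
$$\mathsf{Gap}_n=\frac1K\sum_{j=1}^K\|b_j-\bar b\|^2+O(n^{-1/2}).$$
Unless the donors also share a post-treatment path, DID eventually dominates, whatever the counterfactual $b_0$ may be. ∎

### 4.3. When Are DID and SCD Equivalent?

Parallel trends in all periods means that $Xw_P^{\mathsf{DID}}=0$ and $Bw_P^{\mathsf{DID}}=0$. Under their rank condition, RS (Proposition 4.2) deduce that the two designs use the same population weights. The general case is as follows.

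**Proposition 4.1.** *Suppose that $P$ satisfies Assumptions 2.1 and 4.1 and parallel trends in all periods. Then $\mathsf{Regret}_P(\hat w^{\mathsf{DID}})\to0$. The limit of $\mathsf{Regret}_P(\hat w^{\mathsf{SCD}})$ is zero if*
$$\ker X\subset\ker B\qquad\text{or}\qquad\operatorname{rank}X=T_0-1,$$
*and is strictly positive otherwise.*

The first condition says that contrasts among groups that vanish before treatment also vanish after it. It holds in a factor model whose differenced pre-treatment factors span the factor space. The second condition arises only in short panels, where the sample fit is exact and ties are broken toward DID.

### 4.4. Improving on SCD

The randomness of $w_P^\infty$ contributes $\mathsf V_P=\mathbf E\|B(w_P^\infty-\mathbf Ew_P^\infty)\|^2$ to the limiting regret. Averaging reduces it, as in bagging (Breiman, 1996; Bühlmann and Yu, 2002). Let $\hat w^{\mathsf{avg}}$ be the average of the SCD weights computed from the first $\lfloor n/2\rfloor$ individuals and from the remaining ones.

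**Proposition 4.2.** *Suppose that Assumptions 2.1 and 4.1 hold. For a constant $C$ as in Theorem 4.1, all $P\in\mathcal P$ and all $n\ge2$,*
$$\Big|\mathsf{Regret}_P(\hat w^{\mathsf{SCD}})-\mathsf{Regret}_P(\hat w^{\mathsf{avg}})-\tfrac12\mathsf V_P\Big|\le\frac C{\kappa_P^2\sqrt n}.$$

Averaging therefore never raises the limiting regret. Under imperfect fit it strictly lowers it whenever $Bw$ is not constant on $W(X)$, because every vertex of $W(X)$ is selected with positive probability.

## 5. Conclusion

Under point identification, the regret comparison between DID and SCD holds with the margin $\delta_n$ and with no margin of smaller order. Without point identification it still holds at the parametric rate, once the extrapolation error is averaged over the weights that sampling noise selects.

Two limitations remain. The constant in Theorem 4.1 is not explicit in $K$ and $T_0$, so that theorem concerns fixed dimensions. Also, like the threshold of RS, our thresholds involve the counterfactual path $b_0$. They describe when each design is better, but they do not provide a test.

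## References

Abadie, A. and L'Hour, J. (2021). A penalized synthetic control estimator for disaggregated data. *Journal of the American Statistical Association*, 116, 1817–1834.

Bhattacharya, R. N. and Rao, R. R. (1976). *Normal Approximation and Asymptotic Expansions*. Wiley.

Bonnans, J. F. and Shapiro, A. (2000). *Perturbation Analysis of Optimization Problems*. Springer.

Breiman, L. (1996). Bagging predictors. *Machine Learning*, 24, 123–140.

Bühlmann, P. and Yu, B. (2002). Analyzing bagging. *Annals of Statistics*, 30, 927–961.

Chen, J. (2023). Synthetic control as online linear regression. *Econometrica*, 91, 465–491.

Ferman, B. and Pinto, C. (2021). Synthetic controls with imperfect pretreatment fit. *Quantitative Economics*, 12, 1197–1221.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49, 263–265.

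Hoshino, T. and Nakano, R. (2026). Valid tests and confidence intervals in difference-in-differences. arXiv:2610.01464.

Klatt, M., Munk, A. and Zemel, Y. (2020). Limit laws for empirical optimal solutions in stochastic linear programs. arXiv:2007.13473.

Koo, T. and Guo, Z. (2026). Synthetic control with weight uncertainty: Robust identification and statistical inference. arXiv:2511.02632.

Liu, S., Bunea, F. and Niles-Weed, J. (2023). Asymptotic confidence sets for random linear programs. arXiv:2302.12364.

Liu, Y. (2025). Synthetic parallel trends. arXiv:2511.05870.

Mills, H. D. (1956). Marginal values of matrix games and linear programs. In *Linear Inequalities and Related Systems*, Princeton University Press, 183–193.

Park, Y. and Sasaki, Y. (2026). Choosing a headline estimand from matching, DID, and hybrid designs: A minimax-regret approach. arXiv:2606.20435.

Phillips, P. C. B. (1989). Partially identified econometric models. *Econometric Theory*, 5, 181–240.

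Rincón, R. and Song, K. (2025). Causal inference with groupwise matching. arXiv:2510.26106. Result numbers refer to the version of March 2026.

Sun, Y., Xie, H. and Zhang, Y. (2025). Difference-in-differences meets synthetic control: Doubly robust identification and estimation. arXiv:2503.11375.

Sweeting, T. J. (1977). Speeds of convergence for the multidimensional central limit theorem. *Annals of Probability*, 5, 28–41.

Wedin, P.-Å. (1973). Perturbation theory for pseudo-inverses. *BIT*, 13, 217–232.

Wongkew, R. (1993). Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific Journal of Mathematics*, 159, 177–184.

---

# Supplemental Note

## A. Proofs of the Results in Section 3

In this section $C$ denotes a universal constant and $N=n\pi_0$. Let $\xi_j=\hat a_j-a_j$, and let $\zeta_j$ be the sampling error of $(\hat\mu_{j,t})_{t\in\mathcal T_1}$. The columns of $X$ and $B$ have norm at most $4\overline m$. Hence, for $w,\tilde w\in\Delta$,
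$$\big|\|Bw\|^2-\|B\tilde w\|^2\big|\le32\overline m^2|w-\tilde w|_1.\tag{A.1}$$

**Lemma A.1.** *Under Assumption 2.1, $\mathbf E\|\xi_j\|^2$ and $\mathbf E\|\zeta_j\|^2$ are at most $8\overline m^2/N$, and $\mathbf E|\hat w^{\mathsf{DID}}-w_P^{\mathsf{DID}}|_1\le2/\sqrt N$.*

**Proof:** Let $\nu_j=\mathbf En_j\ge N$. Since $n_j$ is a sum of independent indicators,
$$\mathbf E\frac1{n_j+1}=\int_0^1\mathbf E\,t^{n_j}\,dt\le\int_0^1e^{-(1-t)\nu_j}\,dt\le\frac1N.\tag{A.2}$$
Given the group labels, an undifferenced sample mean has mean squared error at most $\overline m^2/\max\{n_j,1\}\le2\overline m^2/(n_j+1)$. Differencing multiplies this bound by at most four, which proves the first claim.

For the second claim, with sums over the donors,
$$|\hat w^{\mathsf{DID}}-w_P^{\mathsf{DID}}|_1\le\frac{2\sum_j|n_j-\nu_j|}{\sum_j\nu_j},\qquad \mathbf E|n_j-\nu_j|\le\sqrt{\nu_j}\le\frac{\nu_j}{\sqrt N}.\qquad∎$$

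**Lemma A.2.** *Under Assumption 2.1, every data-dependent weight $\hat w$ satisfies*
$$\big|\mathsf{Regret}_P(\hat w)-\mathbf E\,\mathsf{MER}_{1,P}(\hat w)\big|\le C\overline m^2\big(\sqrt{K/N}+K/N\big).$$
*The same bound holds for $|\mathsf{Regret}_P(\hat w^{\mathsf{DID}})-\mathsf{MER}_{1,P}(w_P^{\mathsf{DID}})|$.*

**Proof:** As in Lemma B.3 of RS, replacing $\ell_1(w)$ by $\|Bw\|^2$ changes each of the two terms of the regret by at most $\mathbf E\sup_w|\ell_1(w)-\|Bw\|^2|$. Now $\ell_1(w)=\|Bw+\sum_jw_j\zeta_j-\zeta_0\|^2$. With $\zeta^*=\max_j\|\zeta_j\|$, the supremum is therefore at most $16\overline m\zeta^*+4\zeta^{*2}$. Lemma A.1 gives $\mathbf E\zeta^{*2}\le8(K+1)\overline m^2/N$, which proves the first claim. The second follows from (A.1) and Lemma A.1. ∎

**Lemma A.3.** *Let $D$ be any matrix of the same shape as $X$. If $w\in W(X)$, $\hat w\in W(X+D)$ and $v=\hat w-w$, then*
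$$\|(X+D)v\|^2\le2\|Xw\|\,\|D\|\,|v|+\|Dw\|^2.$$

**Proof:** Write $\hat X=X+D$. The first-order conditions give $\langle Xw,Xv\rangle\ge0$ and $\langle\hat X\hat w,\hat Xv\rangle\le0$. Since $\hat X\hat w=Xw+Dw+\hat Xv$,
$$\|\hat Xv\|^2\le-\langle Xw,Dv\rangle-\langle Dw,\hat Xv\rangle\le\|Xw\|\,\|D\|\,|v|+\tfrac12\|Dw\|^2+\tfrac12\|\hat Xv\|^2.\qquad∎$$

**Proof of Theorem 3.1:** Let $w=w_P^{\mathsf{SCD}}$, $v=\hat w^{\mathsf{SCD}}-w$ and $D=\hat X-X$. If $\|D\|\le\sqrt c/2$, then $\|\hat Xv\|\ge\sqrt c\,|v|/2$, and Lemma A.3 gives
$$|v|\le\frac{8\rho\|D\|}c+\frac{2\|Dw\|}{\sqrt c}.$$
Otherwise $|v|_1\le2\le4\|D\|/\sqrt c$. In either case,
$$|v|_1\le\sqrt K\left(\frac{8\rho\|D\|}c+\frac{2\|Dw\|}{\sqrt c}\right)+\frac{4\|D\|}{\sqrt c}.$$
The columns of $D$ are $\xi_j-\xi_0$, and $w$ is not random. Thus $\mathbf E\|D\|^2\le32K\overline m^2/N$ and $\mathbf E\|Dw\|^2\le32\overline m^2/N$. It follows that $\mathbf E|v|_1\le C\min\{1,\eta_n\}$.

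Applying Assumption 3.1(i) to the difference of two coordinate vectors gives $c\le8\overline m^2$. Hence $\sqrt{K/N}\le\min\{3\eta_n,1+K/N\}$, and the bound in Lemma A.2 is at most $C\delta_n$. By (A.1), the regret of each design is within $C\delta_n$ of $\mathsf{MER}_{1,P}$ at its population weight. Taking suprema over $P$ completes the proof. ∎

**Proof of Theorem 3.2:** By rescaling the outcomes, we may take $\overline m=1$. Let $M$ be the largest power of four with $3M\le K$, so that $M>K/12$. Split the donors into
$$J_1=\{1,\dots,M\},\qquad J_2=\{M+1,\dots,2M\},\qquad J_3=\{2M+1,\dots,K\}.$$
Let $w^\dagger$ and $w^*$ be the uniform weights on $J_1$ and on $J_2$. Give groups $0,\dots,K-1$ probability $\pi_0$ each, and give group $K$ the rest. The treatment effect is zero. Let $A$ be the event that no group is empty. Since $N\ge K$, we have $P(A^c)\le(K+1)e^{-N}\le C/N$.

*Step 1: Bounded orthonormal paths.* The $4\times4$ matrix $\mathbf{11}'-2I$ has entries $\pm1$, orthogonal columns and row sums equal to 2. Take its Kronecker power whose order $R$ satisfies $K<R\le4K$. By the product structure, the first $M$ columns sum to a vector with entries $\pm\sqrt M$, and so do the next $M$ columns.

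For each of the first $K+1$ columns, stack $L=\lfloor(T_0-1)/(2R)\rfloor$ copies of the column and $L$ copies of its negative. Pad the result with zeros to length $T_0$, and multiply it by $\sqrt{T_0/(2RL)}\le\sqrt2$. Call these vectors $f_1,\dots,f_K,f_0$, and let $F=[f_1,\dots,f_K]$.

The vectors are orthonormal, with entries bounded by $\sqrt2$. They have mean zero and last entry zero, so both choices of $\lambda$ annihilate them. The entries of $\varphi=\sqrt M\,F(w^\dagger-w^*)$ are bounded by $2\sqrt2$.

*Step 2: Pre-treatment outcomes.* Start with the path $\sqrt cf_j$ for each member of donor group $j$, and the path $\sqrt cFw^*$ for each member of group 0. Let $\varepsilon_i$ be independent symmetric signs, independent of the labels. Modify the paths as follows.

- *Case 1: $\rho\sqrt K\le\sqrt c$.* Add $\varepsilon_i\varphi/8$ in group 0. Put $J=\{0\}$.
- *Case 2: $\rho\sqrt K>\sqrt c$.* Add $\rho_1f_0$ in group 0, where $\rho_1=\rho/32$. Add $\sigma\varepsilon_if_0$ in the groups of $J_1$, where $\sigma=\min\{1,1/\eta_n\}/8$. Put $J=J_1$.

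In both cases the outcomes are bounded by one, $a_j=\sqrt cf_j$ for $j\ge1$, $w_P^{\mathsf{SCD}}=w^*$, and the misfit is at most $\rho$.

For $j\in J$, let $\bar\varepsilon_j$ be the average sign in group $j$, or zero if the group is empty, and let $z_j=\sqrt N(\bar\varepsilon_j)_+$. By (A.2), $\mathbf Ez_j^2\le1$. Given $n_j\ge1$, the second moment of $\bar\varepsilon_j$ is $1/n_j$ and its fourth moment is at most $3/n_j^2$. Hölder's inequality then gives $\mathbf E[(\bar\varepsilon_j)_+\mid n_j]\ge1/(2\sqrt{3n_j})$. Chebyshev's inequality gives $P\{1\le n_j\le2N\}\ge1-1/N$, so $\mathbf Ez_j\ge1/6$ when $N\ge6$.

By the Paley–Zygmund and Markov inequalities, the event
$$A'=A\cap\Big\{\frac1{|J|}\sum_{j\in J}z_j\ge\frac1{12},\quad\frac1{|J|}\sum_{j\in J}z_j^2\le288\Big\}$$
has probability at least $1/144-1/288-P(A^c)$. This is at least $1/300$ if $C_0$ is large.

*Step 3: The mass that SCD moves.* Let $t$ be the mass of $\hat w=\hat w^{\mathsf{SCD}}$ on $J_1$. We show that $\hat w$ has no mass on $J_3$ on the event $A$, and that $t\ge\min\{1,\eta_n\}/C$ on $A'$.

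In Case 1, $\hat w$ is the Euclidean projection onto $\Delta$ of $w^*+s(w^\dagger-w^*)$, where $s=\bar\varepsilon_0\sqrt{M/c}/8$. This projection is $w^*+t(w^\dagger-w^*)$ with $t=\min\{1,s_+\}$. The claim follows because $\eta_n\le2\sqrt{K/(cN)}$.

In Case 2, $\hat w$ minimizes $c|w-w^*|^2+(\rho_1-\sigma\sum_{j\in J_1}\bar\varepsilon_jw_j)^2$. Let $s=\rho_1-\sigma\sum_{j\in J_1}\bar\varepsilon_j\hat w_j$. The Kuhn–Tucker conditions say that, for some $\nu$,
$$\hat w_j=\big(w_j^*+s\sigma\bar\varepsilon_j1\{j\in J_1\}/c-\nu\big)_+.$$
We have $\nu\ge0$, since otherwise $J_2$ would carry mass above one. Hence $J_3$ carries no mass. We also have $s>0$. Indeed, if $s\le0$, then the only donors in $J_1$ with positive weight would have $\bar\varepsilon_j<0$, which would give $s\ge\rho_1>0$.

Put $\beta=(\sigma(\bar\varepsilon_j)_+)_{j\in J_1}$. Then $\hat w_j=(s\beta_j/c-\nu)_+$ on $J_1$, so $s\ge\rho_1-s|\beta|^2/c$. If $t<1$, the mass on $J_2$ is $1-t=1-M\nu$, and therefore $t\ge s|\beta|_1/c-t$. Combining these inequalities,
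$$t\ge\min\left\{1,\frac{\rho_1|\beta|_1}{2(c+|\beta|^2)}\right\}.$$
On $A'$ we have $|\beta|_1\ge\sigma M/(12\sqrt N)$ and $|\beta|^2\le288\sigma^2M/N\le288c\sigma^2\eta_n^2\le5c$. The claim follows because $\rho K/(c\sqrt N)\ge\eta_n/2$ and $\sigma\eta_n=\min\{1,\eta_n\}/8$.

Thus, in both cases, $\mathbf E[t1_A]\ge\tau:=c_1\min\{1,\eta_n\}$ for a universal $c_1\in(0,1]$.

*Step 4: Post-treatment outcomes.* Let $h(w)=\sum_{j\in J_1}w_j+\gamma\sum_{j\in J_3}w_j$. The mass of $w_P^{\mathsf{DID}}$ on $J_3$ is at least $1/3$, and is at least its mass on $J_1$. We can therefore choose $\gamma\in[-1,1]$ with $h(w_P^{\mathsf{DID}})=\tau/4$.

Under $P_\pm$, let every post-treatment outcome equal $1/2$ in $J_1$, $0$ in $J_2$, $\gamma/2$ in $J_3$, and $\mp1$ in group 0. With $\psi_\pm(x)=\pm x+x^2/4$, we have $\|Bw\|^2=1+\psi_\pm(h(w))$. Since $h(w^*)=0$, the quantity (1.1) equals $-\psi_\pm(\tau/4)$. This is at most $-\tau/4$ under $P_+$ and at least $\tau/5$ under $P_-$. Also $K/N\le\min\{1,\eta_n\}$, so $\delta_n\le2\tau/c_1$. The claims about (1.1) follow with $c_0=c_1/11$.

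On $A$ we have $\ell_1(w)=\|Bw\|^2$, and $\ell_1\le4$ always. Given that $k\ge1$ individuals are donors, $h(\hat w^{\mathsf{DID}})$ is an average of $k$ i.i.d. variables in $[-1,1]$ with mean $\tau/4$. Applying the bound (A.2) to the number of donors, we get $|\mathbf E\psi_\pm(h(\hat w^{\mathsf{DID}}))-\psi_\pm(\tau/4)|\le C/N$. The infimum in the definition of regret cancels from $\mathsf{Gap}_n$, so
$$\big|\mathsf{Gap}_n-\mathbf E[\psi_\pm(t)1_A]+\psi_\pm(\tau/4)\big|\le C/N.$$
Since $\tau\ge c_1/\sqrt N$, the right side is at most $\tau/4$ if $C_0$ is large. Finally, $\psi_+(t)\ge t$ and $\psi_-(t)\le-3t/4$. Hence $\mathsf{Gap}_n\ge\tau-\tau/3-\tau/4>0$ under $P_+$, and $\mathsf{Gap}_n\le-3\tau/4+\tau/4+\tau/4<0$ under $P_-$. ∎

## B. Proofs of the Results in Section 4

Identify $\mathbb H$ isometrically with Euclidean $\mathbf R^q$, where $q=T_0-1$. Fix $P$, and write $d=w_P^{\mathsf{DID}}$ and $\kappa=\kappa_P$. For a $q\times K$ matrix $D$, let $\omega(D)$ and $\omega_\infty(D)$ be the points of $W(D)$ and $W_\infty(D)$ nearest to $d$. Thus $w_P^n=\omega(X+Z/\sqrt n)$ and $w_P^\infty=\omega_\infty(Z)$. Unless stated otherwise, $C$ now depends only on $K$, $T_0$, $\pi_0$, $\overline m$ and $\underline\sigma$.

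The maps $\omega$ and $\omega_\infty$ can be discontinuous. We first show that their oscillation is small on average, which permits a Gaussian approximation. We then show that $\omega(X+D)$ is close to the value of $\omega_\infty$ at a matrix very near $D$.

A *semialgebraic family* is a collection of functions $f_\vartheta:\mathbf R^p\to[0,1]$, with a finite-dimensional parameter $\vartheta$, whose joint graph is a finite Boolean combination of polynomial inequalities. By the Tarski–Seidenberg theorem, quantifiers over real variables may be used in the description. Let $\operatorname{osc}_f(x,\eta)$ be the supremum less the infimum of $f$ on the closed ball of radius $\eta$ about $x$.

**Lemma B.1.** *Fix a semialgebraic family and $A\ge1$. Let $S\sim N(0,\Sigma)$, where the eigenvalues of $\Sigma$ lie in $[1/A,A]$. The following statements hold for each member $f$, with $C$ depending only on the family and $A$.*

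*(i) $\mathbf E\operatorname{osc}_f\big(S+y,\tau(1+|S|)^2\big)\le C\tau$ for all $y\in\mathbf R^p$ and $\tau>0$.*

*(ii) Let $V_i$ be i.i.d. with mean zero, covariance $\Sigma$ and $\mathbf E|V_i|^4\le A$, and let $S_n=n^{-1/2}\sum_{i=1}^nV_i$. Then $|\mathbf Ef(S_n)-\mathbf Ef(S)|\le C/\sqrt n$.*

**Proof:** (i) The set $\{x:f_\vartheta(x)>t\}$ is described by the signs of a fixed finite list of polynomials in $(\vartheta,t,x)$. For given $(\vartheta,t)$, take the product of those that do not vanish identically in $x$. This is a nonzero polynomial of bounded degree, and its zero set contains the boundary of $\{f_\vartheta>t\}$.

The theorem of Wongkew (1993) gives the following bound. For $\eta\le1$, the points of a unit cube within distance $\eta$ of the zero set of a nonzero polynomial have volume at most $C\eta$, where $C$ depends only on the dimension and the degree.

A ball that meets both $\{f>t\}$ and its complement meets its boundary. Hence
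$$\operatorname{osc}_f(x,\eta)\le\int_0^11\big\{\operatorname{dist}(x,\partial\{f>t\})\le\eta\big\}\,dt.$$
So $\operatorname{osc}_f(\cdot,\eta)$ integrates to at most $C\eta$ over any unit cube. This is trivially true for $\eta>1$ as well. Now tile $\mathbf R^p$ by unit cubes $Q$. With $\phi_\Sigma$ the density of $S$, the expectation in (i) is at most
$$C\tau\sum_Q\sup_{x\in Q}\phi_\Sigma(x)\,\sup_{x\in Q}(1+|x|)^2\le C\tau.$$

(ii) We use the following bound (Bhattacharya and Rao, 1976, Sections 13 and 15; see also Sweeting, 1977). If $\Sigma=I$, $f$ is a Borel function with values in $[0,1]$, and $\beta=\mathbf E|V_1|^3/\sqrt n$, then
$$|\mathbf Ef(S_n)-\mathbf Ef(S)|\le C_p\Big\{\beta+\sup_y\mathbf E\operatorname{osc}_f(S+y,C_p\beta)\Big\},$$
where $C_p$ depends only on $p$. Apply this bound and part (i) to $x\mapsto f(\Sigma^{1/2}x)$. These functions form a semialgebraic family with $\Sigma^{1/2}$ as an additional parameter. ∎

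**Lemma B.2.** *For each member $\phi$ of a semialgebraic family on $q\times K$ matrices,*
$$\big|\mathbf E\phi(\hat X)-\mathbf E\phi(X+Z/\sqrt n)\big|\le C/\sqrt n,$$
*where $C$ may also depend on the family.*

**Proof:** Let $p_j=P\{G_i=j\}$, and let
$$V_i=\Big(\big(1\{G_i=j\}-p_j\big)_{j=1}^K,\ \big(1\{G_i=j\}(y_i-a_j)/p_j\big)_{j=0}^K\Big).$$
The covariance of $V_i$ is block diagonal. The first block has eigenvalues at least $\pi_0/(K+1)$, and the other blocks are the covariances of $g_0,\dots,g_K$. So Lemma B.1 applies with $A\le C$.

Write a generic value of $S_n$ as $s=(h,s_0,\dots,s_K)$, and put $h_0=-\sum_{j=1}^Kh_j$. If $\max_j|h_j|\le\pi_0\sqrt n/2$, let $\Psi(s)$ be obtained from $s$ by multiplying each $s_j$ by $p_j/(p_j+h_j/\sqrt n)$. Otherwise let $\Psi(s)=s$. Then $|\Psi(s)-s|\le C|s|^2/\sqrt n$. Define
$$f(s)=\phi\big(X+[s_1-s_0,\dots,s_K-s_0]/\sqrt n\big).$$
Both $f$ and $f\circ\Psi$ belong to semialgebraic families, with $X$, $(p_j)$ and $n^{-1/2}$ as additional parameters.

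At $s=S_n$ we have $n_j/n=p_j+h_j/\sqrt n$. By Chebyshev's inequality, $\phi(\hat X)=f(\Psi(S_n))$ except on an event of probability at most $C/n$. Lemma B.1(ii) replaces $\mathbf Ef(\Psi(S_n))$ by $\mathbf Ef(\Psi(S))$, and Lemma B.1(i) replaces the latter by $\mathbf Ef(S)$. Each step costs at most $C/\sqrt n$. Finally, $\mathbf Ef(S)=\mathbf E\phi(X+Z/\sqrt n)$. ∎

The next lemma is a form of the error bound of Hoffman (1952) that keeps track of supports.

**Lemma B.3.** *Let $\hat w\in\Delta$ have support $I$.*

*(i) If $\sqrt K\|X\hat w-r\|<\kappa$, there is $w\in W(X)$, supported in $I$, with $|w-\hat w|\le2\sqrt K\|X\hat w-r\|/\kappa$.*

*(ii) Let $r=0$. Suppose that $x_j'v\ge-\eta$ for all $j$ and $|x_j'v|\le\eta$ for $j\in I$. Then there is $\tilde v$ with $X'\tilde v\ge0$, $\tilde v'X\hat w=0$ and $\|\tilde v-v\|\le\sqrt K\eta/\kappa$.*

**Proof:** (i) Let $X^\circ=X-r\mathbf 1'$. The polyhedron $\{y\ge0:X^\circ y=X^\circ\hat w\}$ contains $\hat w$. Hence $\hat w=y+k$, where $y$ is a convex combination of its vertices, $k\ge0$ and $X^\circ k=0$. Each vertex is supported on linearly independent columns of $X^\circ$, so $|y|_1\le\sqrt K\|X^\circ\hat w\|/\kappa<1$. Take $w=k/|k|_1$. Then $Xw=r$, the support of $w$ lies in $I$, and $|w-\hat w|_1\le2|y|_1$.

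(ii) Let $\mathcal G$ consist of all the $x_j$, together with the $-x_j$ for $j\in I$. Let $\tilde v$ be the projection of $v$ onto the cone $\{z:g'z\ge0\text{ for all }g\in\mathcal G\}$. By the Kuhn–Tucker conditions and Carathéodory's theorem, $\tilde v-v=\sum_g\alpha_gg$ with $\alpha_g\ge0$, where the sum runs over linearly independent $g\in\mathcal G$ with $g'\tilde v=0$. Thus
$$\|\tilde v-v\|^2=-\sum_g\alpha_gg'v\le\eta|\alpha|_1\le\eta\sqrt K\|\tilde v-v\|/\kappa.\qquad∎$$

Consider the game with payoff $u'Dw$, in which $w\in W(X)$ minimizes and $u\in U$ maximizes. By the minimax theorem, it has a value $\operatorname{val}(D)$, and its saddle points form a nonempty product set $W_\infty(D)\times U_\infty(D)$. Let $\mathcal E$ be the set of $D$ for which $U_\infty(D)\ne\{0\}$ and $W_\infty(D)$ contains more than one point.

**Lemma B.4.** *The set $\mathcal E$ has Lebesgue measure zero.*

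**Proof:** The value is Lipschitz in $D$, so it is differentiable almost everywhere. Suppose that it has gradient $\nabla$ at $D$. If $u\in U_\infty(D)$, then $\operatorname{val}(D+y\mathbf 1')\ge\operatorname{val}(D)+u'y$ for all $y$. Hence $u=\nabla\mathbf 1$, and $U_\infty(D)=\{u\}$.

Take $w\in W_\infty(D)$, a matrix $H$, a number $t>0$ and $u_t\in U_\infty(D+tH)$. Then
$$\operatorname{val}(D+tH)\le u_t'(D+tH)w\le\operatorname{val}(D)+t\,u_t'Hw.$$
As $t\downarrow0$, every limit point of $u_t$ lies in $U_\infty(D)$, so $u_t\to u$. Thus $\operatorname{tr}(\nabla'H)\le u'Hw$ for all $H$, which forces $\nabla=uw'$. If $u\ne0$, this determines $w$. Hence $D\notin\mathcal E$. ∎

**Lemma B.5.** *There is a constant $C_1$, depending only on $K$ and $\overline m$, with the following property. If $\|D\|\le\kappa^2/C_1$, there is a matrix $\tilde D$ with $\|\tilde D-D\|\le C_1\|D\|^2/\kappa$ such that either $\tilde D\in\mathcal E$ or*
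$$|\omega(X+D)-\omega_\infty(\tilde D)|\le C_1\|D\|/\kappa^2.$$

**Proof:** Write $e=\|D\|$, $\hat X=X+D$ and $\hat w=\omega(\hat X)$. Let $I$ be the support of $\hat w$, and let $\hat x_j$ be the columns of $\hat X$. The constants $C$ below depend only on $K$ and $\overline m$, and we choose $C_1$ large relative to them. We use the following elementary fact.

(∗) If $\hat w$ minimizes $\tilde w\mapsto g'\tilde w$ over $\Delta$, then $g_j\ge g'\hat w$ for all $j$, with equality on $I$. Hence every point of $\Delta$ supported in $I$ is also a minimizer.

In Cases 1 and 2 we construct a saddle point $(w,u)$ at $\tilde D$ with $u\ne0$ and $|w-\hat w|\le Ce/\kappa^2$. This suffices, because then either $\tilde D\in\mathcal E$ or $\omega_\infty(\tilde D)=w$.

*Case 1: $r\ne0$.* Here $\kappa\le\|r\|\le4\overline m$. Let $s=\|X\hat w-r\|$. Since $r'(X\hat w-r)\ge0$ and $\|X\hat w\|\le\|r\|+2e$, we have $s^2\le4e(\|r\|+e)<\kappa^2/K$. Let $w$ be given by Lemma B.3(i). By Lemma A.3,
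$$s^2\le2\|\hat X(\hat w-w)\|^2+8e^2\le8\sqrt K\,\|r\|\,es/\kappa+10e^2.$$
Thus $s\le C\|r\|e/\kappa$, and so $|w-\hat w|\le Ce/\kappa^2$.

Put $u=r/\|r\|$ and $\hat u=\hat X\hat w/\|r\|$. Then $\|\hat u-u\|\le(s+e)/\|r\|\le Ce/\kappa$. Let
$$\tilde D=D+u(\hat u-u)'D.$$
We have $\|\tilde D-D\|\le Ce^2/\kappa$ and $u'\tilde D=\hat u'D$. By the first-order condition for $\hat w$ and (∗), $w$ minimizes $\hat u'\hat X\tilde w$ over $\tilde w\in\Delta$. Since $X\tilde w$ is constant on $W(X)$, it follows that $w$ minimizes $u'\tilde D\tilde w$ over $W(X)$. As $U=\{u\}$, the pair $(w,u)$ is a saddle point.

In the remaining cases $r=0$. Then $\|\hat X\hat w\|\le e$ and $\|X\hat w\|\le2e$. Lemma B.3(i) gives $w\in W(X)$, supported in $I$, with $|w-\hat w|\le Ce/\kappa$.

*Case 2: $r=0$ and $\hat X\hat w\ne0$.* Let $s=\|\hat X\hat w\|\le e$ and $\hat u=\hat X\hat w/s$. By the first-order condition and (∗), $\hat x_j'\hat u\ge s$ for all $j$, with equality on $I$. Apply Lemma B.3(ii) to $\hat u$ with $\eta=2e$, and normalize the result. We obtain a unit vector $u\in U$ with $u'X\hat w=0$ and $\|u-\hat u\|\le Ce/\kappa$. Let
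$$D_1=D+u(\hat u-u)'D,\qquad\tilde D=D_1+(su-X\hat w-D_1w)\mathbf 1'.$$
Since $su-X\hat w-D_1w=s(u-\hat u)+D\hat w-D_1w$, we have $\|\tilde D-D\|\le Ce^2/\kappa$.

On $W(X)$, the functions $\tilde w\mapsto u'\tilde D\tilde w$ and $\tilde w\mapsto\hat u'\hat X\tilde w$ differ by a constant. By (∗), $w$ minimizes both. Moreover $\tilde Dw=su-X\hat w$. Every $\tilde u\in U$ therefore has $\tilde u'\tilde Dw\le s$, with equality at $\tilde u=u$. Thus $(w,u)$ is a saddle point.

*Case 3: $r=0$ and $\hat X\hat w=0$.* Now $\hat w$ is the projection of $d$ onto the polyhedron $\{\tilde w\in\Delta:\hat X\tilde w=0\}$. There is a multiplier $v$ such that $\hat w$ minimizes $(\hat w-d+\hat X'v)'\tilde w$ over $\Delta$. By (∗),
$$(\hat w-d+D'v)'(\tilde w-w)\ge0\qquad\text{for all }\tilde w\in W(X).\tag{B.1}$$
The minimum value $(\hat w-d)'\hat w$ and the entries of $\hat w-d$ lie in $[-1,1]$. So (∗) also gives $\hat x_j'v\ge-2$ for all $j$, and $|\hat x_j'v|\le2$ on $I$. Let $\tilde v$ be given by Lemma B.3(ii) with $\eta=2+e\|v\|$.

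If $e\|v\|\le1$, then $\|\tilde v-v\|\le3\sqrt K/\kappa$, and we put $D_1=D$. Otherwise $\|\tilde v-v\|\le3\sqrt Ke\|v\|/\kappa\le\|v\|/2$, and we put $D_1=D+\tilde v(v-\tilde v)'D/\|\tilde v\|^2$, so that $D_1'\tilde v=D'v$. In both cases,
$$\|D_1-D\|\le Ce^2/\kappa,\qquad|D_1'\tilde v-D'v|\le Ce/\kappa.$$

Let $\tilde D=D_1-(X\hat w+D_1w)\mathbf 1'$. Since $X\hat w=-D\hat w$, we have $\|\tilde D-D\|\le Ce^2/\kappa$. Also $\tilde Dw=-X\hat w$, so $\max_{u\in U}u'\tilde Dw=0$. The criterion in (4.1) is nonnegative because $0\in U$. Hence $w\in W_\infty(\tilde D)$ and $\operatorname{val}(\tilde D)=0$. As $\tilde v$ is a nonnegative multiple of a point of $U$, every $\tilde w\in W_\infty(\tilde D)$ satisfies $\tilde v'\tilde D\tilde w\le0=\tilde v'\tilde Dw$.

Put $\tilde d=d+w-\hat w+D_1'\tilde v-D'v$. For $\tilde w\in W_\infty(\tilde D)$, (B.1) gives
$$(w-\tilde d)'(\tilde w-w)\ge-\tilde v'D_1(\tilde w-w)=-\tilde v'\tilde D(\tilde w-w)\ge0.$$
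So $w$ is the projection of $\tilde d$ onto the convex set $W_\infty(\tilde D)$. Projections are nonexpansive, and therefore $|w-\omega_\infty(\tilde D)|\le|\tilde d-d|\le Ce/\kappa$. Together with $|w-\hat w|\le Ce/\kappa$, this proves the claim. ∎

**Proposition B.1.** *Let $\psi(w)$ be a coordinate of $w$, or $\|Bw\|^2/(16\overline m^2)$. Then*
$$\big|\mathbf E\psi(\hat w^{\mathsf{SCD}})-\mathbf E\psi(w_P^n)\big|\le\frac C{\sqrt n},\qquad\mathbf E|w_P^n-w_P^\infty|\le\frac C{\kappa^2\sqrt n}.$$
*If $T_0\ge K$, the set $W(\hat X)$ is a single point with probability at least $1-C/\sqrt n$.*

**Proof:** The functions $\psi\circ\omega$, the coordinates of $\omega_\infty$, and the indicator $1_{\mathcal E}$ belong to semialgebraic families. The parameters are $X$, $d$ and the Gram matrix of $B$, and the defining formulas depend only on $K$ and $q$.

By nonexpansiveness, $|\hat w^{\mathsf{SCD}}-\omega(\hat X)|\le|\hat w^{\mathsf{DID}}-d|$. The first bound now follows from (A.1) and Lemmas A.1 and B.2.

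For the second bound, let $\tau=C_1/(\kappa^2\sqrt n)$. Both $\omega_\infty$ and $1_{\mathcal E}$ are unchanged when their argument is multiplied by a positive number. When $\tau\|Z\|\le1$, apply Lemma B.5 to $D=Z/\sqrt n$. The matrix $\sqrt n\tilde D$ is then within $\tau\|Z\|^2$ of $Z$. By Lemma B.4, $Z\notin\mathcal E$ almost surely. Hence
$$|w_P^n-w_P^\infty|\le2\tau\|Z\|+2\operatorname{osc}_{1_{\mathcal E}}(Z,\tau\|Z\|^2)+\sum_{j=1}^K\operatorname{osc}_{\omega_{\infty,j}}(Z,\tau\|Z\|^2).$$
This inequality is trivially true when $\tau\|Z\|>1$. The covariance of $Z$ has eigenvalues in $[\underline\sigma^2,C]$. By Lemma B.1(i), the expectation of the right side is at most $C\tau$.

For the last claim, $W(\hat X)$ is a single point whenever the columns of $\hat X$ are affinely independent. If $q\ge K-1$, the columns of $X+Z/\sqrt n$ are affinely independent almost surely. Apply Lemma B.2 to the indicator of affine dependence. ∎

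**Proof of Theorem 4.1:** By Lemma A.2 and Proposition B.1, $\mathsf{Regret}_P(\hat w^{\mathsf{SCD}})$ is within $C/\sqrt n$ of $\mathbf E\,\mathsf{MER}_{1,P}(w_P^n)$. By (A.1), it is also within $C/(\kappa_P^2\sqrt n)$ of $\mathbf E\,\mathsf{MER}_{1,P}(w_P^\infty)$. By Lemma A.2, $\mathsf{Regret}_P(\hat w^{\mathsf{DID}})$ is within $C/\sqrt n$ of $\mathsf{MER}_{1,P}(w_P^{\mathsf{DID}})$. Take suprema over $P$. ∎

**Proof of Proposition 4.1:** Since $Bd=0$, the preceding proof shows that the regret of DID tends to zero and the regret of SCD tends to $\mathbf E\|Bw_P^\infty\|^2$. All entries of $d$ are positive and $Xd=0$, so $X'u\ge0$ implies $X'u=0$. Thus $U$ is the unit ball of the orthogonal complement of the range of $X$.

If $\operatorname{rank}X=q$, then $U=\{0\}$ and $w_P^\infty=d$. If $\ker X\subset\ker B$, then $Bw=0$ on $W(X)$. In both cases the limit is zero.

Otherwise there are a unit vector $u\in U$ and a vector $v$ with $Xv=0$ and $Bv\ne0$. The points $d\pm t\{v-(\mathbf 1'v)d\}$ lie in $W(X)$ for small $t>0$. So some row $h'$ of $B$ has $\min_{w\in W(X)}h'w<0$. Let $D_0=u(h+|h|\mathbf 1)'$. At $D_0$ the criterion in (4.1) equals $h'w+|h|$, and at any other matrix $D$ it differs from this by at most $\|D-D_0\|$. Hence $h'\omega_\infty(D)<0$ for all $D$ in a neighborhood of $D_0$. The matrix $Z$ falls in this neighborhood with positive probability, so the limit is positive. ∎

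**Proof of Proposition 4.2:** The two half-sample weights $\hat w^{(1)}$ and $\hat w^{(2)}$ are independent. Therefore
$$\mathbf E\|B\hat w^{\mathsf{avg}}\|^2=\tfrac14\mathbf E\|B\hat w^{(1)}\|^2+\tfrac14\mathbf E\|B\hat w^{(2)}\|^2+\tfrac12\big\langle B\,\mathbf E\hat w^{(1)},B\,\mathbf E\hat w^{(2)}\big\rangle.$$
By Proposition B.1, applied to each half, this is within $C/(\kappa_P^2\sqrt n)$ of
$$\tfrac12\mathbf E\|Bw_P^\infty\|^2+\tfrac12\|B\,\mathbf Ew_P^\infty\|^2=\mathbf E\|Bw_P^\infty\|^2-\tfrac12\mathsf V_P.$$
By the same proposition, $\mathbf E\|B\hat w^{\mathsf{SCD}}\|^2$ is within $C/(\kappa_P^2\sqrt n)$ of $\mathbf E\|Bw_P^\infty\|^2$. Applying Lemma A.2 to both weights completes the proof. ∎
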